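# Norm Regularizers for Gaussian Posterior Sampling: Negative Type Is Necessary Exactly up to Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional GAN for image recovery sees one true image per measurement, which makes the right amount of sample variation hard to learn. Bendel, Ahmad, and Schniter proved that an $\ell_1$ loss on the sample average, minus a standard-deviation reward, recovers the posterior when the true and generated pixels are independent Gaussian. We determine which norms can replace $\ell_1$ when both distributions are arbitrary nondegenerate Gaussians on $\mathbb R^N$. Call a norm admissible if some reward always makes the true posterior optimal. Norms of negative type, which are those that give proper kernel scores, are admissible. We prove that there are no others when $N\le4$. Consequently the nuclear norm, and $\ell_p$ with $p>2$ and $N\ge3$, fail for every reward and every number of samples. For every $N\ge5$, we give an explicit admissible norm that is not of negative type, using an exact criterion for smooth norms. For all sufficiently large $N$, we construct a norm that recovers the full mean and covariance but is not within a factor $N^{1/20}$ of any norm of negative type.

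## 1 Introduction

We consider posterior sampling for image recovery. Given measurements $y$ of an image $x\in\mathbb R^N$, a generator should output independent samples $\hat x_1,\dots,\hat x_P$ of $p(x|y)$. Conditional generative adversarial networks (cGANs) do this quickly, but they are prone to mode collapse.

The rcGAN of Bendel, Ahmad, and Schniter [1] counters mode collapse by penalizing the $\ell_1$ error of the sample average and rewarding the standard deviation (SD) of the samples. Their Proposition 3.1 shows that this regularizer is minimized by the true posterior when all pixels are independent Gaussian. They also show that squared $\ell_2$ loss, with or without a variance reward, does not identify the covariance. The choice of loss therefore matters, and $\ell_1$ has the drawback that it cannot see correlations. The follow-up pcaGAN [2] adds separate terms for the leading principal components.

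How far can the guarantee of [1] be extended by changing the norm and the reward? The closest theory is that of kernel scores [3,4]. The score $\mathrm E\|x-\hat x_1\|-\frac12\mathrm E\|\hat x_1-\hat x_2\|$ is proper over all distributions with finite mean exactly when the norm has *negative type*. Recent work on generative regression rests on the same kind of condition [5]. Sample-based proper losses have also been characterized for binary and finite outcome spaces [6,7]. A score that is valid specifically for Gaussians appears in [8], but it inverts a sample covariance and so needs more samples than pixels.

These results leave open whether a guarantee for Gaussians alone permits any further norms. We show that the answer depends on the dimension.

- For any norm, the only possible reward is the SD reward of [1], with the same weight (Proposition 3.1).
- A norm that works must have negative type on every subspace of dimension at most four (Theorem 3.2).
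- For smooth norms, we give an exact test on subspaces of codimension three (Proposition 3.3). It produces new norms in every dimension $N\ge5$ (Proposition 4.1).
- In high dimension, such norms can be polynomially far from every kernel that gives a proper kernel score (Theorem 4.2).

These results also apply to kernel scores restricted to Gaussians. To our knowledge, the threshold and the separation are new in that setting too.

## 2 Problem formulation and background

We fix $y$ and suppress it. Let $|\cdot|$ be the Euclidean norm, $g\sim\mathcal N(0,I)$, and $\gamma_W$ the density of $\mathcal N(0,W)$. As in [1], the generator has full control of its mean and covariance. We assume that

$$x\sim\mathcal N(\mu_0,\Sigma_0),\qquad \hat x_i\sim\mathcal N(\mu,\Sigma)$$

are mutually independent, with arbitrary $\Sigma_0,\Sigma\succ0$. Write $\theta=(\mu,\Sigma)$, $\theta_0=(\mu_0,\Sigma_0)$, and $\hat x_{(P)}=\frac1P\sum_i\hat x_i$. For a norm $\|\cdot\|$ and $P\ge1$, we study the regularizer

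$$\mathcal L(\theta)\triangleq \mathrm E\|x-\hat x_{(P)}\|-\mathcal R(\theta). \tag{1}$$

The reward $\mathcal R$ may be any real function of $\theta$, but it may not depend on $\theta_0$. We call the norm **admissible** if some $\mathcal R$ makes $\theta_0$ a minimizer of (1) for every $\theta_0$. We call it **strictly admissible** if this minimizer is always unique.

For $P\ge2$, the SD reward of [1], with its weight $\beta_{\sf SD}^{\mathcal N}$ included and with $\|\cdot\|$ in place of $\ell_1$, is

$$\mathcal R_{\sf SD}(\theta)=\frac1{P\sqrt{P^2-1}}\sum_{i=1}^P\mathrm E\|\hat x_i-\hat x_{(P)}\|. \tag{2}$$

A norm has **negative type** if

$$\|x\|=\int |u^\top x|\,\mathrm d\rho(u) \tag{3}$$

for a finite nonnegative measure $\rho$ on the unit sphere. This holds if and only if the norm embeds isometrically in $L_1$, and if and only if $k(x,x')=\|x-x'\|$ is conditionally negative definite [9, Ch. 6]. The latter means that $\sum c_ic_jk(x_i,x_j)\le0$ whenever $\sum c_i=0$. For a symmetric kernel $k$, this is also the condition for its score to be proper on finitely supported distributions.

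We will allow $\rho$ in (3) to be signed. The map from $\rho$ to the right side of (3), called the cosine transform, is injective on even signed measures and is a bijection of the even $C^\infty$ functions on the sphere (see [10, §3.5] and [11, Ch. 3]).

## 3 Characterization of the admissible norms

### 3.1 The SD reward is the only possible reward

Define $F(\Sigma)\triangleq\mathrm E\|\Sigma^{1/2}g\|$.

**Proposition 3.1.** *For any $P\ge1$, a norm is admissible if and only if $F$ is concave. It is strictly admissible if $F$ is strictly concave. Up to an additive constant, the reward must be*

$$\mathcal R(\theta)=F(\Sigma)/\sqrt{P(P+1)}.$$

*This equals (2) when $P\ge2$, and it equals $\frac12\mathrm E\|\hat x_1-\hat x_2\|$ when $P=1$.*

The proof is in Appendix A. It identifies the excess value of the regularizer as a skewed Jensen divergence [12] of $F$. In particular, admissibility does not depend on $P$.

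If (3) holds, even with $\rho$ signed, then $F(\Sigma)=\sqrt{2/\pi}\int\sqrt{u^\top\Sigma u}\,\mathrm d\rho$. Hence, for symmetric $A$,

$$\nabla^2F(\Sigma)[A,A]=-\frac1{\sqrt{8\pi}}\int\frac{(u^\top Au)^2}{(u^\top\Sigma u)^{3/2}}\,\mathrm d\rho(u). \tag{4}$$

So every norm of negative type is admissible. The Euclidean norm, for which $\rho$ is uniform, is strictly admissible. With that norm, (1)–(2) identifies the whole covariance at $P=2$, as the energy score [3] also does.

### 3.2 Necessity of negative type in low dimension

**Theorem 3.2.** *An admissible norm has negative type on every subspace of dimension at most four. In particular, for $N\le4$, a norm is admissible if and only if it has negative type.*

The proof, which assumes no smoothness, is in Appendix B.

**Why not $\ell_p$ with $p>2$?** These norms would penalize large local errors more heavily. But for $2<p\le\infty$, they do not have negative type on $\mathbb R^3$ [9, Ch. 6]. When $N\ge3$, every choice of reward and of $P$ therefore fails on some Gaussian posterior.

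**Why not the nuclear norm?** On symmetric $2\times2$ matrices, it is isometric to $\max(|t|,|v|)$ on $\mathbb R\times\mathbb R^2$. Let $e$ be a unit vector in the first factor and $v$ any unit vector in the second. Then $\|e+v\|+\|e-v\|=\|e\|+\|v\|$. Under (3) with $\rho\ge0$, this forces $|u^\top e|=|u^\top v|$ for all such $v$ and all $u$ in the support of $\rho$. No unit vector $u$ satisfies this. So the nuclear norm is inadmissible for matrices with at least two rows and two columns.

### 3.3 An exact criterion

For $N\ge4$ and an even real Schwartz function $f$, let

$$\phi_f(x)\triangleq\sqrt{\pi/2}\int_{\mathbb R^N}|u^\top x|\,f(u)\,\mathrm du.$$

For example, $\phi_{\gamma_W}(x)=\sqrt{x^\top Wx}$. Every norm that is $C^\infty$ away from the origin has this form: multiply its inverse cosine transform by a suitable radial bump.

**Proposition 3.3.** *The function $\Sigma\mapsto\mathrm E\,\phi_f(\Sigma^{1/2}g)$ is concave if and only if*

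$$\int_H(u^\top Au)^2f(u)\,\mathrm du\ge0 \tag{5}$$

*for every symmetric $A$ and every subspace $H$ of codimension three. In that case $\phi_f$ is a seminorm, and $\phi_f+\epsilon|\cdot|$ is a strictly admissible norm for every $\epsilon>0$.*

The proof is in Appendix C. When $N=4$, the subspace $H$ is a line, and (5) says that $\rho\ge0$. When $N\ge5$, the square of a quadratic form cannot isolate one direction of $H$, which leaves room for negative mass.

## 4 Examples beyond negative type

### 4.1 An explicit norm

Let $\phi_\kappa(x)\triangleq|x|-\kappa x_1^2/|x|$ for $\kappa\ge0$, where $x_1$ is the first coordinate of $x$ and $\phi_\kappa(0)=0$.

**Proposition 4.1.** *If $1/N<\kappa<1/(2+\sqrt6)$, then $\phi_\kappa$ is a strictly admissible norm that does not have negative type. In particular, this holds for $\kappa=2/9$ and every $N\ge5$.*

The proof is in Appendix D. Thus "four" cannot be replaced by "five" in Theorem 3.2. Appendix D also shows that the necessary condition of Theorem 3.2 is not sufficient when $N\ge5$.

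### 4.2 A polynomial separation

The norm $\phi_{2/9}$ is close to Euclidean, so one might suspect that all admissible norms are close to negative type. Our main construction shows otherwise.

**Theorem 4.2.** *For every sufficiently large $N$, there is a strictly admissible norm on $\mathbb R^N$ with the following property. If a symmetric, conditionally negative definite kernel $k$ satisfies*

$$\|x-x'\|\le k(x,x')\le\Delta\|x-x'\|\quad\text{for all }x,x',$$

*then $\Delta>N^{1/20}$.*

By John's theorem, a Euclidean kernel always achieves $\Delta\le\sqrt N$. The worst-case gap between admissibility and negative type is therefore $N^{\Theta(1)}$.

The idea is to average weighted Euclidean norms against a signed measure that looks nonnegative to every test in (5). A **level-$d$ pseudo-expectation** is a linear functional $\tilde{\mathrm E}$ on real functions of $z\in\{\pm1\}^N$ such that

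- $\tilde{\mathrm E}1=1$,
- $|\tilde{\mathrm E}z_S|\le1$ for every monomial $z_S=\prod_{a\in S}z_a$, and
- $\tilde{\mathrm E}h^2\ge0$ for every polynomial $h$ of degree at most $d$.

**Proposition 4.3.** *There is an absolute constant $C_0$ for which the following holds. Let $N\ge4$, $0<\delta\le\frac12$, and $(1+\delta)^d\ge C_0N^6\delta^{-15}$. Put $w_a=(1+z_a)/2$. Then, for every level-$d$ pseudo-expectation,*

$$\|x\|\triangleq\tilde{\mathrm E}\sqrt{\textstyle\sum_a(\delta+w_a)x_a^2}+\delta|x| \tag{6}$$

*is a strictly admissible norm.*

The proof is in Appendix E. Appendix F then proves Theorem 4.2, taking $\tilde{\mathrm E}$ from a random linear system in the manner of Grigoriev, Schoenebeck, and Tulsiani [13–15].

## 5 Conclusion

We determined how far the Gaussian guarantee of rcGAN extends to other norms and rewards. The reward cannot be changed. In dimension at most four, the norm must have negative type. In every higher dimension there are further norms that identify the full mean and covariance, and in large dimension they can be polynomially far from negative type.

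**Limitations.** Like Proposition 3.1 of [1], our results concern the population regularizer without the adversarial term, and they assume that both the posterior and the generator are Gaussian. We do not treat losses that are not norms. The optimal exponent in Theorem 4.2 lies between $1/20$ and $1/2$, and we have not determined it. That construction needs very large $N$ and is not meant as a practical training loss.

# Supplementary Materials

Throughout, $C$ denotes an absolute constant that may change from line to line.

## A Proof of Proposition 3.1

Let $\Phi(v,\Sigma)=\mathrm E\|v+\Sigma^{1/2}g\|$. This function is even in $v$, and it is smooth for $\Sigma\succ0$ because the Gaussian density is. The first term of (1) equals

$$\ell(\theta_0,\theta)=\Phi(\mu_0-\mu,\ \Sigma_0+\Sigma/P).$$

Suppose that $\mathcal R$ witnesses admissibility. We determine it by the usual envelope argument. Taking first $\theta'$ and then $\theta$ as the truth gives

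$$\ell(\theta',\theta')-\ell(\theta',\theta)\le\mathcal R(\theta')-\mathcal R(\theta)\le\ell(\theta,\theta')-\ell(\theta,\theta).$$

Both bounds equal $\nabla_2\ell(\theta,\theta)[\theta'-\theta]+O(|\theta'-\theta|^2)$, where $\nabla_2$ acts on the second argument. So $\mathcal R$ is differentiable, with $\nabla_\mu\mathcal R=0$ and

$$\nabla_\Sigma\mathcal R=\tfrac1P\nabla F\big(\tfrac{P+1}P\Sigma\big)=\frac{\nabla F(\Sigma)}{\sqrt{P(P+1)}}.$$

Here we used $F(t\Sigma)=\sqrt t\,F(\Sigma)$. This proves the formula for $\mathcal R$. Its two sample expressions follow from $\hat x_i-\hat x_{(P)}\sim\mathcal N(0,\frac{P-1}P\Sigma)$ and $\hat x_1-\hat x_2\sim\mathcal N(0,2\Sigma)$.

Now use this reward. For $v\ne0$ we have $\|s+v\|+\|s-v\|\ge2\|s\|$, with strict inequality near $s=0$. Thus $\Phi(v,\Sigma)>\Phi(0,\Sigma)$, and $\mu=\mu_0$ is uniquely optimal for each $\Sigma$. With $\lambda=1/(P+1)$, homogeneity gives

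$$\mathcal L(\mu_0,\Sigma)-\mathcal L(\theta_0)=\sqrt{\tfrac{P+1}P}\Big[F\big((1-\lambda)\Sigma_0+\lambda\Sigma\big)-(1-\lambda)F(\Sigma_0)-\lambda F(\Sigma)\Big].$$

The bracket is nonnegative if $F$ is concave, and positive for $\Sigma\neq\Sigma_0$ if $F$ is strictly concave. Conversely, at $\Sigma=\Sigma_0+tA$ the bracket equals

$$-\tfrac12\lambda(1-\lambda)t^2\,\nabla^2F(\Sigma_0)[A,A]+O(t^3).$$

So admissibility forces $\nabla^2F\preceq0$ everywhere. ∎

## B Proof of Theorem 3.2

The case $N=1$ is trivial. For $N\ge2$ we prove a stronger statement, which does not assume convexity.

**Lemma B.1.** *Let $\phi$ be continuous, even, and positively homogeneous of degree one on $\mathbb R^N$. Suppose that $F_\phi(\Sigma)=\mathrm E\,\phi(\Sigma^{1/2}g)$ is concave. Then, on every subspace of dimension $n\in\{2,3,4\}$, the function $\phi$ has the form (3) with $\rho\ge0$.*

*Proof.* By continuity, $F_\phi$ is concave on all positive semidefinite matrices. We may therefore restrict to the subspace and identify it with $\mathbb R^n$.

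First suppose that $\phi$ is smooth on the sphere. Then (3) holds with an even, continuous, signed density $\rho$. Fix a unit vector $v$, and let $\alpha(u)$ be the angle between $u$ and $v$. Applying (4) with $A=I$ and $\Sigma=(1+t)I-vv^\top$ gives

$$\int_{S^{n-1}}\frac{\rho(u)\,\mathrm du}{(t+\sin^2\alpha(u))^{3/2}}\ge0\quad\text{for all }t>0. \tag{B.1}$$

Suppose that $\rho(v)<0$. Then $\rho$ is below a negative constant on small caps around $\pm v$. As $t\downarrow0$, the integral outside the caps stays bounded. The integral over the caps tends to $-\infty$, because

$$\int_0^{\alpha_0}\sin^{n-2}\alpha\,\sin^{-3}\alpha\,\mathrm d\alpha=\infty\quad\text{for }n\le4.$$

This contradicts (B.1), so $\rho\ge0$.

For general $\phi$, set $\phi_\eta(x)=\int_{SO(n)}\phi(Ox)\eta(O)\,\mathrm dO$, where $\eta$ is a smooth probability density. Then $\phi_\eta$ is smooth on the sphere. Also $F_{\phi_\eta}(\Sigma)=\int F_\phi(O\Sigma O^\top)\eta(O)\,\mathrm dO$ is concave, so $\phi_\eta$ has a representing measure $\rho_\eta\ge0$.

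As $\eta$ concentrates at the identity, $\phi_\eta\to\phi$. The total mass of $\rho_\eta$ is at most $\sum_j\phi_\eta(e_j)$, which stays bounded. A weak limit point of the $\rho_\eta$ then represents $\phi$. ∎

## C Proof of Proposition 3.3

Fix $A$ and put $h(u)=(u^\top Au)^2f(u)$. By (4), concavity is equivalent to

$$J(\Sigma)\triangleq\int h(u)(u^\top\Sigma u)^{-3/2}\,\mathrm du\ge0\quad\text{for all }A\text{ and all }\Sigma\succ0.$$

**Sufficiency.** Average Lebesgue measure on $H$ over a uniformly random subspace $H$ of codimension three. By rotation invariance and polar coordinates, the result is a positive multiple of $|v|^{-3}\mathrm dv$. Substituting $u=\Sigma^{-1/2}v$ therefore shows that $J(\Sigma)$ is a positive multiple of

$$\mathrm E_H\int_Hh(\Sigma^{-1/2}v)\,\mathrm dv.$$

Each inner integral is a positive multiple of $\int_{\Sigma^{-1/2}H}h$, which is nonnegative by (5).

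**Necessity.** Write $u=(s,v)\in H^\perp\times H$, and choose $\Sigma_t$ so that $u^\top\Sigma_tu=|s|^2+t^2|v|^2$.

Replacing $h(s,v)$ by $h(0,v)\mathbf 1\{|s|\le1\}$ changes $J(\Sigma_t)$ by an amount that is bounded uniformly in $t$. Indeed, for $|s|\le1$ the two functions differ by at most $|s|$ times an integrable function of $v$, and $|s|^{-2}$ is locally integrable on $\mathbb R^3$. For $|s|>1$ the kernel is at most one.

Uniformly in $a>0$,

$$\int_{|s|\le1}(|s|^2+a^2)^{-3/2}\,\mathrm ds=4\pi\max\{\log(1/a),0\}+O(1).$$

Take $a=t|v|$. Since $h(0,v)\log|v|$ is integrable on $H$, we obtain

$$J(\Sigma_t)=4\pi\log(1/t)\int_Hh+O(1)\quad\text{as }t\downarrow0.$$

So $J\ge0$ implies (5).

Finally, if concavity holds, Lemma B.1 shows that $\phi_f$ is a seminorm on every plane, and hence on $\mathbb R^N$. Adding $\epsilon|\cdot|$ gives a norm whose $F$ is strictly concave by (4). ∎

## D Proof of Proposition 4.1

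Decomposing $g_1$ into its parts along $x$ and orthogonal to $x$ gives

$$\mathrm E\{|g^\top x|\,g_1^2\}=\sqrt{2/\pi}\,\big(|x|+x_1^2/|x|\big).$$

Hence $\phi_\kappa=\phi_f$ with $f(u)=(1+\kappa-\kappa u_1^2)\gamma_I(u)$. Integrating out the radius, the density in (3) at a unit vector $u$ is a positive multiple of

$$1+\kappa-\kappa(N+1)u_1^2.$$

By injectivity of the cosine transform, $\phi_\kappa$ has a nonnegative representing measure exactly when $\kappa\le1/N$.

Next we check (5). Let $u$ be standard Gaussian on $H$, and let $Q=u^\top Au$. We can write $u_1=b\xi$, where $|b|\le1$ and $\xi$ is one coordinate of $u$ in an orthonormal basis of $H$. Given the other coordinates, $Q$ is a polynomial of degree at most two in $\xi$.

Four-point Gauss–Hermite quadrature has positive weights and is exact through degree seven. Its nodes are the roots of $\xi^4-6\xi^2+3$, which satisfy $\xi^2\le3+\sqrt6$. Therefore $\mathrm E\{Q^2u_1^2\}\le(3+\sqrt6)\,\mathrm EQ^2$, and

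$$\mathrm E\{Q^2(1+\kappa-\kappa u_1^2)\}\ge\big(1-\kappa(2+\sqrt6)\big)\mathrm EQ^2.$$

So (5) holds at $\kappa_*=1/(2+\sqrt6)$. For $\kappa<\kappa_*$ we have

$$\phi_\kappa=\tfrac{\kappa}{\kappa_*}\phi_{\kappa_*}+\big(1-\tfrac\kappa{\kappa_*}\big)|\cdot|,$$

which is a strictly admissible norm by Proposition 3.3. Lastly, $1/5<2/9<\kappa_*$. ∎

**The condition in Theorem 3.2 is not sufficient.** Take $N\ge5$ and $\kappa=1/4$. On each four-dimensional subspace, $\phi_{1/4}$ is a rotated copy of some $\phi_{\kappa'}$ with $\kappa'\le1/4$, so it is a norm of negative type there. Now choose $H\ni e_1,e_2$ and $Q=5u_1^2-u_2^2$. Then $\mathrm EQ^2=68$ and $\mathrm E\{Q^2u_1^2\}=348$. Since $5\cdot68<348$, condition (5) fails.

## E Proof of Proposition 4.3

We write each integral in (5) as an integral of squares of functions of $z$, and show that these functions are exponentially close to degree $d$.

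**Squares of nearly low degree.** Let $\tau=1+\delta$. For $h=\sum_S\hat h_Sz_S$, define

$$[h]\triangleq\sum_S\tau^{|S|}|\hat h_S|.$$

This is a norm, and $[hh']\le[h][h']$.

Split $h=h_0+h_1$ into its parts of degree at most $d$ and greater than $d$. Then $h^2=h_0^2+h_1(h+h_0)$. The absolute coefficients of the last product sum to at most $2\tau^{-d}[h]^2$. Since $\tilde{\mathrm E}h_0^2\ge0$ and $|\tilde{\mathrm E}z_S|\le1$,

$$\tilde{\mathrm E}h^2\ge-2\tau^{-d}[h]^2. \tag{E.1}$$

Note that $\tilde{\mathrm E}$ is a finite linear combination of point evaluations, so it commutes with the integrals below.

**A representation by squares.** Let $W$ be diagonal with entries $W_a=\delta+\frac12+\frac12z_a$. Fix $H=\ker U^\top$, where $U\in\mathbb R^{N\times3}$ has orthonormal columns. Only the restriction of $A$ to $H$ matters in (5), so we assume $A=\Pi_HA\Pi_H$, with $\Pi_H$ the orthogonal projection onto $H$. Define

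$$Y=U^\top WU,\qquad T=(I-WUY^{-1}U^\top)W^{1/2},\qquad Q_g=(Tg)^\top A(Tg).$$

For $u\sim\mathcal N(0,W)$, the density of $U^\top u$ at zero is $(2\pi)^{-3/2}(\det Y)^{-1/2}$. Given $U^\top u=0$, the vector $u$ has the law of $Tg$. Also,

$$(\det Y)^{-1/2}=(2/\pi)^{3/2}\int_{\mathbb R^3}\big(e^{-s^\top Ys}\big)^2\,\mathrm ds. \tag{E.2}$$

Combining these facts gives

$$\int_H(u^\top Au)^2\gamma_W(u)\,\mathrm du=\pi^{-3}\int_{\mathbb R^3}\mathrm E_g\big(e^{-s^\top Ys}Q_g\big)^2\,\mathrm ds. \tag{E.3}$$

**Bounds on the factors.** For $t\ge0$,

$$[e^{-tW_a}]\le e^{-t(\delta+1/2)}e^{t\tau/2}=e^{-t\delta/2}.$$

Since $s^\top Ys=\sum_a(Us)_a^2W_a$ and $|Us|=|s|$, it follows that

$$[e^{-s^\top Ys}]\le e^{-\delta|s|^2/2}. \tag{E.4}$$

By (E.2), $[(\det Y)^{-1/2}]\le(2/\delta)^{3/2}$, and so $[(\det Y)^{-1}]\le8\delta^{-3}$.

Directly, $[W_a]\le2$ and $[W_a^{1/2}]\le\tau\sqrt{1+\delta}\le2$. Hence $[Y_{kl}]\le2\sum_a|U_{ak}U_{al}|\le2$. Cramer's rule now gives $[(Y^{-1})_{kl}]\le C\delta^{-3}$, and therefore $[T_{ab}]\le C\delta^{-3}$. Using $\sum_b|g_b|\le\sqrt N|g|$ and $\sum_{a,b}|A_{ab}|\le N\|A\|_F$, we get

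$$[Q_g]\le CN^2\delta^{-6}\|A\|_F\,|g|^2. \tag{E.5}$$

**Conclusion.** Apply (E.1) inside (E.3), and use (E.4), (E.5), and $\mathrm E|g|^4\le3N^2$. This yields

$$\tilde{\mathrm E}\int_H(u^\top Au)^2\gamma_W\ge-C\tau^{-d}N^6\delta^{-14}\|A\|_F^2.$$

On the other hand,

$$\int_H(u^\top Au)^2\gamma_I=(2\pi)^{-3/2}\big((\operatorname{tr}A)^2+2\|A\|_F^2\big).$$

For $C_0$ large enough, $f=\tilde{\mathrm E}\gamma_W+\frac\delta2\gamma_I$ therefore satisfies (5). The function (6) equals $\phi_f+\frac\delta2|\cdot|$, so Proposition 3.3 applies. ∎

## F Proof of Theorem 4.2

By Bertrand's postulate, there is a prime $q$ with $q^{8.9}\le N\le(2q)^{8.9}$. Set

$$K=22,\quad m=q^6,\quad D=\lfloor q^{0.9}\rfloor,\quad M=mD,\quad d=\lfloor q^{3.1}\rfloor,\quad\delta=q^{-3}.$$

Since $\delta d\sim q^{0.1}$, the hypothesis of Proposition 4.3 holds for large $N$.

### F.1 A random labeling of the pixels

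There are $M$ *rows* $c$, each with $K$ *slots* $(c,j)$, $j=1,\dots,K$. Each slot receives an *index* $i_{cj}\in\{1,\dots,m\}$ and a shift $b_{cj}\in\mathbb F_q$, all independent and uniform.

As in the reduction of [16], we use one pixel for each local assignment. Row $c$ owns the block of pixels

$$B_c=\{(c,\alpha,\alpha'):\alpha,\alpha'\in\mathbb F_q\}.$$

This uses $Mq^2\le N$ pixels, and the others are padding. Pixel $(c,\alpha,\alpha')$ has the $K$ *labels*

$$(i_{cj},\ b_{cj}+\alpha+j\alpha'),\qquad j=1,\dots,K.$$

Let $S_{iv}$ be the set of pixels that have label $(i,v)$, and let $D_i$ be the number of slots with index $i$. Then $|S_{iv}|\le qD_i$.

For large $q$, there is an outcome with the following three properties.

- **(a)** $D_i\le q$ for all $i$.
- **(b)** Any $r$ rows, with $1\le r\le24d$, contain more than $(K-\frac43)r$ distinct indices.
- **(c)** Any $r$ pixels from distinct rows have at least $r$ distinct labels in total.

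Indeed, (a) fails with probability at most $m(eKD/q)^q\to0$.

For the other two, consider $rK$ independent uniform draws from $n\ge rK$ values. The probability that at least $k$ of them repeat an earlier draw is at most $2^{rK}(rK/n)^k$. By a union bound over the rows, (b) fails with probability at most

$$\sum_{r=1}^{24d}\Big[\frac{eM}r\,2^K\Big(\frac{rK}m\Big)^{4/3}\Big]^r\le\sum_{r\ge1}\big[CD(d/m)^{1/3}\big]^r\le\sum_{r\ge1}\big(Cq^{-1/15}\big)^r\to0.$$

The labels of $r$ fixed pixels from distinct rows are independent and uniform on $mq$ values. So (c) fails with probability at most

$$\sum_{r=1}^M\Big[\frac{eMq^2}r\,2^K\Big(\frac{rK}{mq}\Big)^{21}\Big]^r\le\sum_{r\ge1}\big[Cq^2(D/q)^{21}\big]^r\le\sum_{r\ge1}\big(Cq^{-0.1}\big)^r\to0.$$

We fix an outcome that satisfies (a)–(c).

### F.2 An inequality for norms of negative type

Let $u_S$ denote $u$ with the coordinates outside $S$ set to zero. We claim that

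$$\sum_c|u_{B_c}|\le\sum_{i,v}|u_{S_{iv}}|\quad\text{for all }u\in\mathbb R^N. \tag{F.1}$$

Fix the values $|u_{B_c}|$. The right side is a concave function of the squares $u_a^2$, which range over a product of simplices. It is therefore minimized when each block has all of its mass on one pixel. By (c) and Hall's theorem, we can assign to each of these $M$ pixels one of its labels, with no label used twice. The term of the label assigned to row $c$ is at least $|u_{B_c}|$, which proves (F.1).

If $\|\cdot\|_*$ has negative type, then $\mathrm E\|g_S\|_*=\sqrt{2/\pi}\int|u_S|\,\mathrm d\rho$ with $\rho\ge0$. Integrating (F.1) gives

$$\sum_c\mathrm E\|g_{B_c}\|_*\le\sum_{i,v}\mathrm E\|g_{S_{iv}}\|_*. \tag{F.2}$$

### F.3 The pseudo-expectation

This step follows [13–15]. We include it in full because $q$ grows with $N$.

Let $\omega=(\alpha_c,\alpha'_c)_c\in(\mathbb F_q^2)^M$, and put $L_{cj}(\omega)=b_{cj}+\alpha_c+j\alpha'_c$. Write $\mathsf e(t)=\exp(2\pi\mathrm it/q)$ and $\chi_\xi(\omega)=\mathsf e(\langle\xi,\omega\rangle)$. For an array indexed by rows, let $\operatorname{wt}$ be its number of nonzero rows.

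Call $\lambda\in\mathbb F_q^{M\times K}$ *balanced* if, for each $i$, its entries sum to zero over the slots with index $i$. Define

$$(\partial\lambda)_c=\Big(\sum_j\lambda_{cj},\ \sum_jj\lambda_{cj}\Big).$$

We claim that

$$\lambda\text{ balanced and }\operatorname{wt}\lambda\le24d\quad\Longrightarrow\quad\operatorname{wt}\lambda\le6\operatorname{wt}\partial\lambda. \tag{F.3}$$

Let $r=\operatorname{wt}\lambda\ge1$. Since $q>K$, a nonzero row with $(\partial\lambda)_c=0$ has at least three nonzero entries. So $\lambda$ has at least $3r-2\operatorname{wt}\partial\lambda$ nonzero entries. By balance, an index that carries one nonzero entry carries at least two. Hence the $r$ rows contain at most $Kr-\frac32r+\operatorname{wt}\partial\lambda$ distinct indices. Comparing with (b) proves (F.3).

Call $\xi$ *derivable* if $\operatorname{wt}\xi\le2d$ and $\xi=\partial\lambda_\xi$ for a balanced $\lambda_\xi$ of weight at most $12d$. By (F.3), $\lambda_\xi$ is unique. Also by (F.3), if $\xi$ and $\xi'$ are derivable and $\operatorname{wt}(\xi+\xi')\le2d$, then $\xi+\xi'$ is derivable, with $\lambda_{\xi+\xi'}=\lambda_\xi+\lambda_{\xi'}$.

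Define a linear functional by $\Lambda\chi_\xi=\mathsf e(-\langle\lambda_\xi,b\rangle)$ for derivable $\xi$, and $\Lambda\chi_\xi=0$ otherwise. Then $\Lambda1=1$. Since $\lambda_{-\xi}=-\lambda_\xi$, the functional is real on real functions.

On $\{\xi:\operatorname{wt}\xi\le d\}$, the relation "$\xi-\xi'$ is derivable" is an equivalence relation. Choose a representative $\xi_{\mathcal C}$ of each class $\mathcal C$. For $p=\sum_{\operatorname{wt}\xi\le d}p_\xi\chi_\xi$, we then have

$$\Lambda|p|^2=\sum_{\mathcal C}\Big|\sum_{\xi\in\mathcal C}p_\xi\,\Lambda\chi_{\xi-\xi_{\mathcal C}}\Big|^2\ge0. \tag{F.4}$$

Applying (F.4) to indicators shows that, on functions of any given $d$ or fewer rows, $\Lambda$ is the expectation under a probability law. We call this the *local law*.

If two slots have the same index, the array with entries $1$ and $-1$ in those slots is balanced. This gives $\Lambda\,\mathsf e(L_{cj}-L_{c'j'})=1$. So, under any local law that includes both rows,

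$$i_{cj}=i_{c'j'}\quad\Longrightarrow\quad L_{cj}=L_{c'j'}\ \text{ almost surely}. \tag{F.5}$$

Now let $w_{(c,\alpha,\alpha')}(\omega)=\mathbf 1\{\omega_c=(\alpha,\alpha')\}$, let $w_a=0$ on padding pixels, and put $z=2w-1$. Set $\tilde{\mathrm E}z_S=\Lambda z_S(\omega)$ for $|S|\le2d$, and $\tilde{\mathrm E}z_S=0$ otherwise.

A monomial of degree at most $d$ depends on at most $d$ rows. So (F.4) gives $\tilde{\mathrm E}h^2\ge0$ whenever $h$ has degree at most $d$. Taking $h=z_{S_1}\pm z_{S_2}$, where $S_1,S_2$ partition $S$ into sets of size at most $d$, gives $|\tilde{\mathrm E}z_S|\le1$. Hence $\tilde{\mathrm E}$ is a level-$d$ pseudo-expectation, and (6) defines a strictly admissible norm $\|\cdot\|$.

### F.4 The separation

By (a), the sets $B_c$ and $S_{iv}$ have at most $q^2\le d$ pixels. For a vector supported on one of them, $\tilde{\mathrm E}$ in (6) is therefore a true expectation under a local law.

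Exactly one pixel of $B_c$ has $w_a=1$. Consequently,

$$\sum_c\mathrm E\|g_{B_c}\|\ge\sqrt{2/\pi}\,M. \tag{F.6}$$

Next, fix $i$ and use the local law on the rows that contain index $i$. Jensen's inequality in $g$ gives

$$\mathrm E\|g_{S_{iv}}\|\le\tilde{\mathrm E}\sqrt{\textstyle\sum_{a\in S_{iv}}w_a}+2\sqrt{\delta qD_i}.$$

By (F.5), the sum under the first root is nonzero for at most one $v$, and it is at most $D_i$. Summing over the $q$ values of $v$ and using $\delta=q^{-3}$, we get $\sum_v\mathrm E\|g_{S_{iv}}\|\le3\sqrt{D_i}$. Since $\sum_iD_i=KmD$, Cauchy–Schwarz yields

$$\sum_{i,v}\mathrm E\|g_{S_{iv}}\|\le3m\sqrt{KD}. \tag{F.7}$$

Finally, let $k$ be a kernel as in the theorem. We turn it into a norm by averaging, following [17]. The group of maps $x\mapsto tx+b$ with $t>0$ is solvable, so it has a right-invariant mean. For each pair $x,x'$, apply this mean to the bounded function

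$$(t,b)\mapsto t^{-1}k(tx+b,\ tx'+b).$$

The result is a conditionally negative definite kernel $\psi(x-x')$. The function $\psi$ is even and positively homogeneous of degree one, and it satisfies $\|\cdot\|\le\psi\le\Delta\|\cdot\|$. Conditional negative definiteness makes $\sqrt\psi$ subadditive, so $\psi$ is continuous. Thus $e^{-\psi}$ is the characteristic function of a symmetric 1-stable law, and Lévy's spectral representation shows that $\psi$ has the form (3) with $\rho\ge0$.

Applying (F.2) to $\psi$, and then (F.6) and (F.7), gives

$$\Delta\ge\frac{\sqrt{2/\pi}\,M}{3m\sqrt{KD}}\ge\frac{\sqrt D}{18}.$$

The right side is at least a positive constant times $N^{0.45/8.9}=N^{9/178}$. This exceeds $N^{1/20}$ for all sufficiently large $N$. ∎
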